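# FOURTH-ROOT REGRET FOR OPTIMISTIC PREFERENCE EXPLORATION UNDER ARBITRARY PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A preference learner can choose its next comparison by drawing several reward models and querying the response with the highest sampled reward. For two dependent draws, $K$ candidates and a $d$-dimensional linear logistic model, the existing Bayesian regret guarantee under an arbitrary prior is $\widetilde O(\sqrt{\min\{K,d\}\,dT})$. We determine the worst-case regret of this rule for every number $N\le e^d$ of draws. For long horizons it equals
$$\min\{NK,\ Nd\log K,\ d^2\}^{1/4}\sqrt{dT}$$
up to logarithmic factors in $d$ and $T$. The upper bound permits any dependence among the draws and adds a sharp term for posterior approximation. The lower bound uses shortlists computed from observed labels alone. It also shows that, in the worst case, no learner improves on the two-draw rule by more than a logarithmic factor.

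## 1 INTRODUCTION

In iterative preference learning, earlier feedback shapes the responses available for comparison. The learner therefore faces a changing shortlist, which may follow the directions where its reward model is least reliable. Posterior sampling handles this without an explicit bonus: plausible reward models score the shortlist, and the highest score determines the query.

Anonymous (2026) studies this rule as the optimistic instance of Optimistic Learning with Ensembles (OLE). Theorem 3.1 of that paper allows two approximate posterior draws with any joint law. It gives regret $\widetilde O(\sqrt{dT})$ for log-concave priors. For other priors, such as mixtures or sparse priors, it pays a further factor $\sqrt{\min\{K,d\}}$. We ask *how much do the number of candidates and the number of draws really cost when the prior is unrestricted?*

The square root comes from rare outcomes. Each of $K$ responses can have a small chance of being excellent, so that every posterior variance is small while the expected maximum is large. An argument that compares regret with variance one round at a time must pay for this possibility in every round. A better bound has to limit how long such posteriors can persist.

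We prove **a fourth-root regret guarantee for any number of dependent, approximate draws**. The algorithm is unchanged. For two draws and $K\le d$, the factor $\sqrt K$ becomes $(K\log K)^{1/4}$. The proof compresses the posterior in the geometry of the past queries. What the compression discards is sub-Gaussian, and what it retains has a small information budget over the whole horizon.

We then give **a matching lower bound within the same preference model**. Jin (2026) found the exponent $1/4$ for minimax linear bandits, using specially designed algorithms and a lower bound whose action sets inspect the unknown parameter. The OLE model forbids such action sets. Our construction needs only the observed labels. It also shows that $N$ independent draws can cost a factor $N^{1/4}$, even with two candidates.

## 2 OPTIMISTIC SELECTION FROM A FINITE ENSEMBLE

In round $t$ the learner receives a prompt, a shortlist $\mathcal Y_t$ of at most $K$ responses and a reference response. Let $\mathcal G_t$ contain these inputs and the history, and let $g_{t,\theta}(y)$ be the reward of $y$ minus that of the reference. The learner draws parameters $X_1,\dots,X_N$ and queries
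$$y_t\in\arg\max_{y\in\mathcal Y_t}\ \max_{i\le N} g_{t,X_i}(y). \tag{1}$$
Given $\mathcal G_t$, the draws and the tie breaking are independent of the true parameter. Every draw has the same marginal law $\nu_t$ on the parameter set, and their joint law is arbitrary. The case $N=2$ is optimistic OLE. The case $N=1$ is approximate Thompson sampling.

### 2.1 Statistical model and objective

We use the model of Anonymous (2026), without its log-concavity requirement.

**Assumption 2.1** (Bounded linear preferences). The parameter $\theta^\star$ has an arbitrary prior on a compact convex set $\Theta\subseteq B_2(B)\subset\mathbb R^d$ with nonempty interior. Given the history, the inputs of round $t$ are independent of $\theta^\star$. For every $\theta\in\Theta$, rewards lie in $[0,1]$ and
$$g_{t,\theta}(y)=\psi_t(y)^\top\theta,\qquad \|\psi_t(y)\|\le S.$$
The label is $b_t\sim\mathrm{Ber}(\sigma(g_{t,\theta^\star}(y_t)))$, where $\sigma(u)=1/(1+e^{-u})$.

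Let $\Pi_{t-1}$ be the posterior before round $t$, and put $e_t=W_2(\nu_t,\Pi_{t-1})$. The query regret is
$$R_T=\sum_{t=1}^T\Big[\max_{y\in\mathcal Y_t}g_{t,\theta^\star}(y)-g_{t,\theta^\star}(y_t)\Big].$$
Expectations include the prior. The letters $c,C$ denote positive universal constants whose values may change.

## 3 LEARNING GUARANTEES AND THEIR SHARPNESS

### 3.1 Selecting with dependent reward samples

Put
$$\rho=\min\{B^2S^2,d\},\qquad \Lambda=d+d\log(1+\rho T/d^2),\qquad \ell=1+\log N+\min\{\log K,d\}.$$

**Theorem 3.1** (Fourth-root regret). *Under Assumption 2.1, rule (1) satisfies*
$$\mathbb ER_T\le C\min\{U_1,U_2,U_3,U_4\}+(1+\sqrt N)\,S\sum_{t=1}^T\mathbb Ee_t, \tag{2}$$
*where*
$$\begin{aligned}
U_1&=(NK\ell)^{1/4}\sqrt{T\Lambda}, &\qquad U_2&=(Nd\ell)^{1/4}\sqrt{T\Lambda}+Nd\Lambda,\\
U_3&=\big(Nd(\ell+N\rho)\big)^{1/4}\sqrt{T\Lambda}, & U_4&=\sqrt{(\Lambda+\log N)\,T\Lambda}.
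\end{aligned}$$
*If the prior has a log-concave density, the minimum may also include $U_5=\sqrt{\ell\,dT\log(1+\rho T/d)}$.*

For two draws and $BS\le1$, the bounds $U_1$ and $U_3$ give
$$\mathbb ER_T\le C\big(\min\{K,d\}\log (2K)\big)^{1/4}\sqrt{dT\log(e+T/d^2)}+(1+\sqrt2)S\sum_t\mathbb Ee_t. \tag{3}$$
At $K=d$, this lowers the arbitrary-prior rate from $\widetilde O(d\sqrt T)$ to $\widetilde O(d^{3/4}\sqrt T)$. Relative to the earlier theorem, $U_5$ also replaces $\log K$ by $\sqrt{\log K}$, and the approximation coefficient falls from $2\sqrt2$ to $1+\sqrt2$.

The proof passes a posterior draw $\theta$ through the optimal rate-distortion channel for the loss $\frac\beta2\|\theta-W\|_{V_t}^2$, where $V_t$ is the design matrix. Optimality forces $\theta-W$ to be sub-Gaussian with covariance proxy $(\beta V_t)^{-1}$. This part costs $\sqrt{T\Lambda\ell/\beta}$. The optimal value of the channel problem is a potential, and it shows that the labels carry only $O(\beta\Lambda)$ nats about the successive outputs $W$. That part costs $\sqrt{NKT\beta\Lambda}$. Balancing the two gives $U_1$. Appendix B contains the full proof.

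### 3.2 When the fourth root is necessary

Define
$$\mathcal C_N=\min\Big\{Nd\log\Big(1+\frac{K}{d\log d}\Big),\ d^2\Big\}.$$
Up to a factor $O(\log^2d)$, this equals $\min\{NK,Nd\log K,d^2\}$.

**Theorem 3.2** (Lower bounds from observed labels). *There is a universal $d_0$ with the following property. For $d\ge d_0$, $K\ge2$, $N\ge1$ and $T\ge d\max\{d,\mathcal C_N\}$, some instance of Assumption 2.1 with $B=1/2$ and $S=1$ forces rule (1), with $N$ independent exact posterior draws, to have*
$$\mathbb ER_T\ge c\,\mathcal C_N^{1/4}\sqrt{dT}. \tag{4}$$
*On the instance for $N=1$, the bound holds for every learner, even one that knows the prior and the shortlist rule.*

The prior is a product over blocks of coordinates. Each factor mixes the uniform law on a sphere with atoms of weights proportional to $1,1/2,1/3,\dots$. After any moderate linear tilt, this prior still has many atoms at each of many probability scales. As feedback eliminates some unlikely winners, it therefore promotes others, which the next shortlist offers. Appendix C gives the construction.

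**Corollary 3.3** (Worst-case rate). *Let $d\ge d_0$, $K\ge2$, $N\le e^d$ and $T\ge d^5$. For rule (1) with exact posterior marginals,*
$$c\,\mathcal C_N^{1/4}\sqrt{dT}\ \le\ \sup\mathbb ER_T\ \le\ C\,\mathcal C_N^{1/4}\sqrt{dT}\,\log T,$$
*where the supremum is over instances and couplings. For $N=2$, every coupling has worst-case regret within $O(\log T)$ of that of the best learner.*

The coefficient of $e_t$ also has the right order. Take $d=1$, features $\{0,1\}$, a point prior at $-x\in[-1/2,0)$, and $\nu_t=(1-N^{-1})\delta_{-x}+N^{-1}\delta_x$. Then $e_t=2x/\sqrt N$. Independent draws select the wrong response with probability at least $1/2$, at an expected cost of at least $\sqrt N e_t/4$ per round.

## 4 RELATED WORK

Optimistic forms of posterior sampling include those of May et al. (2012) and Janz et al. (2024). Our model and the treatment of dependent approximate draws come from Anonymous (2026). For a fixed linear action set, Russo & Van Roy (2016) obtain $O(\sqrt{dT\log K})$ under any prior by using the entropy of the optimal action. For changing contexts, Neu et al. (2022) use information about the parameter and obtain $\widetilde O(\sqrt{KdT})$ in logistic models. Russo & Van Roy (2014) and Zhu et al. (2026) exploit Gaussian or strongly log-concave posteriors.

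Jin (2026) determines the minimax linear-bandit rate with adaptive action sets up to logarithms. The idea of balancing an inflated confidence width against a reduced information cost is due to that work, which implements it by enumerating sequences of repairs to a ridge estimate. Appendix A compares the results.

Dong & Van Roy (2018) analyze Thompson sampling through compressed statistics. Arumugam & Van Roy (2021) recompute a rate-distortion target each round and use it to choose actions. Our potential is related to their objective, but its distortion grows with the design and it appears only in the analysis. Low-information decompositions into concentrated or weakly correlated measures are studied by Austin (2018) and Eldan (2020).

## 5 DISCUSSION AND CONCLUSION

Under an unrestricted prior, draws and candidates enter the regret of optimistic selection through the fourth root of their product, until the dimension limits them. Two draws are nearly optimal under any coupling. A large independent ensemble can be polynomially worse.

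These are statements about rates, and the constants are not optimized. A factor of at most $O(\log T)$ remains in Corollary 3.3. The lower bound uses shortlists that respond to labels and makes no claim about shortlists fixed in advance. We do not address the cost of sampling from a general posterior.

## GUIDE TO THE APPENDIX

Appendix A compares the closest guarantees. Appendix B proves Theorem 3.1. Appendix C proves Theorem 3.2 and Corollary 3.3.

## A POSITIONING AND SCOPE

**The OLE guarantee.** For arbitrary priors, the statistical term in Anonymous (2026, Theorem 3.1) has order $\sqrt{\min\{K,d\}T\Gamma_T}$, where $\Gamma_T=d\log(1+2BS\sqrt T)+1/8$. If $BS\sqrt T\ge1$, then $\Lambda\le3\Gamma_T$. For $N=2$, the quantity $\min\{U_1,U_3\}$ is then never larger than that term by more than a constant factor. Proposition B.2 of that paper treats $N$ draws with a mean-plus-deviation score and obtains the factor $\sqrt{N\min\{K,d\}}$. Its score agrees with (1) for $N=2$ and differs for larger $N$.

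**Minimax linear bandits.** Jin (2026) works with Gaussian noise and unit norms. The upper bounds there have order $(K\log(KT))^{1/4}\sqrt{dT\log(1+T/d)}$ for $K\le d$, and $\min\{d\log K,d^2\}^{1/4}\sqrt{dT}\log(dT)$ for $K\ge d$. They are frequentist and use exponentially many experts. Bound (3) has smaller logarithmic factors in $T$ and applies to an existing rule, but it is Bayesian and concerns logistic feedback. Jin's lower bound plants an action correlated with the true estimation error. Theorem 3.2 obtains the same polynomial rate without access to the parameter. The dependence on $N$ has no counterpart in that work.

**Standard components.** The new upper bounds are $U_1$, $U_2$ and $U_3$. The bounds $U_4$ and $U_5$ follow from standard concentration arguments and are included to cover the remaining regimes.

## B PROOFS FOR THE REGRET GUARANTEE

### B.1 Statistical foundations

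Assume $S>0$, since otherwise the regret is zero. Put $\kappa=\sigma'(1)$. We have $|\sigma'|,|\sigma''|\le1/4$ everywhere and $\sigma'\ge\kappa$ on $[-1,1]$. Comparing two independent copies shows that $\operatorname{sd}\sigma(G)\ge\kappa\operatorname{sd}G$ for every random $G\in[-1,1]$.

After an invertible linear change of coordinates, we may assume
$$\|\theta\|^2\le d\ \text{ on }\Theta,\qquad \|\psi_t(y)\|^2\le\rho/d\le1. \tag{5}$$
If $B^2S^2\le d$, rescaling suffices. Otherwise, John's theorem (John, 1948) places a linear image of the symmetric body $\operatorname{conv}(\Theta\cup-\Theta)$ between $B_2(1)$ and $B_2(\sqrt d)$. Every gap is at most one in absolute value on this body, so the transformed features have norm at most one. The change preserves gaps and log-concavity. Only $S$ and $e_t$ continue to refer to the original coordinates.

Write $\|x\|_V^2=x^\top Vx$ and $\psi_t=\psi_t(y_t)$. Let $\mu_t$ be the mean of $\Pi_{t-1}$, and define
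$$V_t=I+\sum_{s<t}\psi_s\psi_s^\top,\qquad w_t(y)=\|\psi_t(y)\|_{V_t^{-1}},\qquad s_t(y)^2=\operatorname{Var}_{\Pi_{t-1}}(\psi_t(y)^\top\theta).$$
We abbreviate $w_t=w_t(y_t)$ and $s_t=s_t(y_t)$. The trace bound from (5) gives $\log\det V_{T+1}\le\Lambda-d$.

**Lemma B.1** (Width and variance budgets). *Pathwise, $\sum_t w_t^2\le2\Lambda$. Moreover, $\mathbb E\sum_t s_t^2\le\Lambda/(4\kappa^2)$.*

*Proof.* Since $w_t\le1$, we have $\sum_tw_t^2\le2\sum_t\log(1+w_t^2)=2\log\det V_{T+1}$.

For the second claim we use the Gaussian comparison of Kakade & Ng (2004). Let $L(\theta)$ be the product of the $T$ label likelihoods, defined on all of $\mathbb R^d$. Put $V=V_{T+1}$, $\gamma=\mathcal N(0,I)$ and $\gamma'=\mathcal N(\theta^\star,V^{-1})$. Since $\nabla^2\log L\succeq-(V-I)$,
$$\begin{aligned}
\log\int L\,d\gamma&\ge\int\log L\,d\gamma'-\mathrm{KL}(\gamma'\|\gamma)\\
&\ge\log L(\theta^\star)-\tfrac12(d-\operatorname{tr}V^{-1})-\tfrac12\big(\operatorname{tr}V^{-1}+\|\theta^\star\|^2-d+\log\det V\big)\\
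&\ge\log L(\theta^\star)-\Lambda/2 .
\end{aligned}$$
The integral $\int L\,d\gamma$ factors into sequential Bernoulli predictions $q_t$, each determined by $(\mathcal G_t,y_t)$. Taking expectations and applying Pinsker's inequality gives
$$\Lambda/2\ge2\sum_t\mathbb E\big(\sigma(\psi_t^\top\theta^\star)-q_t\big)^2\ge2\kappa^2\,\mathbb E\sum_ts_t^2 .$$
The last step uses that $\theta^\star$ has law $\Pi_{t-1}$ given $(\mathcal G_t,y_t)$. □

**Lemma B.2** (Maximal inequality). *Let $\xi_0,\dots,\xi_N\in\mathbb R^d$ have any joint law, with $\mathbb Ee^{z^\top\xi_i}\le2e^{\|z\|^2/2}$ for all $z$. For any $K$ fixed unit vectors $u_y$, we have $\mathbb E\max_{i,y}(u_y^\top\xi_i)^2\le C\ell$.*

*Proof.* Integrating the hypothesis over Gaussian $z$ gives $\mathbb Ee^{(u_y^\top\xi_i)^2/4}\le2\sqrt2$ and $\mathbb Ee^{\|\xi_i\|^2/4}\le2^{1+d/2}$. By Jensen's inequality, the expected maximum is at most $4\log\big(2(N+1)\min\{\sqrt2K,2^{d/2}\}\big)$. □

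We will repeatedly use Cauchy–Schwarz in the following form:
$$\mathbb EM_t^2\le A\ \text{ for all }t\quad\Longrightarrow\quad\mathbb E\sum_tx_tM_t\le\Big(AT\,\mathbb E\sum_tx_t^2\Big)^{1/2}. \tag{6}$$

### B.2 Compressing the posterior

Fix $\beta>0$. For laws $\Pi,Q$ on $\Theta$ and $V\succ0$, define
$$k(\theta,u)=e^{-\beta\|\theta-u\|_V^2/2},\qquad Z_Q(\theta)=\int k(\theta,u)\,Q(du),\qquad \Phi(\Pi,V)=\min_Q\int-\log Z_Q\,d\Pi .$$
Then $\Phi\ge0$. The objective is jointly continuous and the set of laws $Q$ is weakly compact. A minimizer therefore exists and can be selected measurably in $(\Pi,V)$.

**Lemma B.3** (Sub-Gaussian residual). *For a minimizer $Q$, the measure*
$$\Pi(d\theta)\,Q(du)\,k(\theta,u)/Z_Q(\theta) \tag{7}$$
*is the law of a pair $(\theta,W)$ with marginals $\Pi$ and $Q$. Almost surely, for all $z$,*
$$\mathbb E\big[e^{z^\top(\theta-W)}\mid W\big]\le\exp\big(\|z\|_{V^{-1}}^2/(2\beta)\big). \tag{8}$$
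*In particular, $\mathbb E[\theta\mid W]=W$ and $\operatorname{Var}(z^\top\theta\mid W)\le\|z\|_{V^{-1}}^2/\beta$.*

*Proof.* Put $\chi(u)=\int k(\theta,u)/Z_Q(\theta)\,\Pi(d\theta)$. For $u\in\Theta$, the derivative of the objective at $Q$ in the direction $\delta_u-Q$ is $1-\chi(u)$. Hence $\chi\le1$ on $\Theta$, which is the classical rate-distortion optimality condition (Csiszár, 1974). Projecting any $u\in\mathbb R^d$ onto $\Theta$ in the $V$-norm cannot decrease $k(\theta,u)$ for $\theta\in\Theta$. Thus $\chi\le1$ everywhere.

Since $\int\chi\,dQ=1$, we have $\chi(u)=1$ for $Q$-almost every $u$. This identifies the marginals of (7). For such $u$ and any $x$,
$$1\ge\chi(u+x)=e^{-\beta\|x\|_V^2/2}\,\mathbb E\big[e^{\beta x^\top V(\theta-u)}\mid W=u\big].$$
Taking $x=(\beta V)^{-1}z$ proves (8). Expansion at $z=0$ gives the mean and variance statements. □

Apply this construction to $(\Pi_{t-1},V_t)$. For a response $y$, draw $b\sim\mathrm{Ber}(\sigma(\psi_t(y)^\top\theta))$, conditionally independently of $W$ given $\theta$. Let $\iota_t(y)=I(W;b)$ be the mutual information in this experiment.

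**Lemma B.4** (Compressed information budget). *We have $\mathbb E\sum_t\iota_t(y_t)\le C\beta\Lambda$.*

*Proof.* Condition on $(\mathcal G_t,y_t)$. Let $Q^b$ be the law of $W$ given $b$, and let $Z'$ denote $Z$ computed with $V_{t+1}$. Given $(\theta,b)$, the law of $W$ is $k(\theta,u)Q(du)/Z_Q(\theta)$. Therefore
$$\frac{Z'_{Q^b}(\theta)}{Z_Q(\theta)}=\mathbb E\Big[\frac{\Pr(b\mid W)}{\Pr(b)}\,e^{-\beta(\psi_t^\top(\theta-W))^2/2}\ \Big|\ \theta,b\Big].$$
Use $Q^b$ as a competitor in $\Phi(\Pi_t,V_{t+1})$. Take negative logarithms, apply Jensen's inequality and average. Since $W=\mathbb E[\theta\mid W]$, we have $\mathbb E(\psi_t^\top(\theta-W))^2\le s_t^2$. It follows that
$$\mathbb E[\Phi(\Pi_t,V_{t+1})\mid\mathcal G_t,y_t]\le\Phi(\Pi_{t-1},V_t)-\iota_t(y_t)+\beta s_t^2/2 .$$
A point mass at the prior mean shows that $\Phi(\Pi_0,I)\le\beta d/2$. Sum over $t$ and apply Lemma B.1. □

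### B.3 From selected draws to regret

We first reduce to posterior marginals, following the transport argument of Anonymous (2026). Given $\mathcal G_t$, pass each $X_i$ through an optimal transport kernel from $\nu_t$ to $\Pi_{t-1}$, obtaining $Y_i$. Then draw $W_i$ given $Y_i$ according to (7). These variables are jointly independent of $\theta^\star$ given $\mathcal G_t$, and each pair $(Y_i,W_i)$ has law (7).

Let $J$ be the index of a draw attaining the maximum in (1). In the original norm,
$$\max_yg_{t,Y_1}(y)\le g_{t,X_J}(y_t)+S\|X_1-Y_1\|\le g_{t,Y_J}(y_t)+S\|X_1-Y_1\|+S\max_i\|X_i-Y_i\|.$$
The two error terms have conditional expectations at most $Se_t$ and $\sqrt NSe_t$. Since $Y_1$ and $\theta^\star$ have the same conditional law,
$$\mathbb ER_T\le\mathbb E\sum_t\Delta_t+(1+\sqrt N)S\sum_t\mathbb Ee_t,\qquad\Delta_t=\psi_t^\top(Y_J-\mu_t)\le2. \tag{9}$$
It remains to bound $\mathbb E\sum_t\Delta_t$ by each $CU_j$.

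By (8), Lemma B.2 applies to the vectors $\sqrt\beta V_t^{1/2}(Y_i-W_i)$ and the directions $V_t^{-1/2}\psi_t(y)/w_t(y)$. Together with (6) and Lemma B.1, it gives
$$\mathbb E\sum_t|\psi_t^\top(Y_J-W_J)|\le C\sqrt{T\Lambda\ell/\beta}. \tag{10}$$

For the compressed part, fix $\mathcal G_t$ and define, under (7),
$$f_y(W)=\mathbb E[\sigma(\psi_t(y)^\top\theta)\mid W],\qquad v_y(W)=\operatorname{Var}(\psi_t(y)^\top\theta\mid W).$$
Pinsker's inequality, Lemma B.3 and the law of total variance give
$$\operatorname{Var}f_y\le\iota_t(y),\qquad v_y\le w_t(y)^2/\beta,\qquad\mathbb Ev_y\le s_t(y)^2. \tag{11}$$
Lipschitz continuity of $\sigma$, and Taylor's formula around the conditional mean, give
$$|f_y(W)-\sigma(\psi_t(y)^\top W)|\le\min\{\sqrt{v_y(W)},\,v_y(W)\}. \tag{12}$$
Throughout, a standardized variable of zero variance is set to zero.

*Proof of $U_1$.* For $Q$-almost every $u$, (11) and (12) imply
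$$\begin{aligned}
\kappa|\psi_t(y)^\top(u-\mu_t)|&\le\mathbb E_W\big|\sigma(\psi_t(y)^\top u)-\sigma(\psi_t(y)^\top W)\big|\\
&\le|f_y(u)-\mathbb Ef_y|+\operatorname{sd}f_y+2w_t(y)/\sqrt\beta .
\end{aligned}$$
Let $M_t=\max_{i,y}|f_y(W_i)-\mathbb Ef_y|/\operatorname{sd}f_y$. Bounding the squared maximum by a sum gives $\mathbb EM_t^2\le NK$. Also,
$$\kappa|\psi_t^\top(W_J-\mu_t)|\le(M_t+1)\sqrt{\iota_t(y_t)}+2w_t/\sqrt\beta .$$
By (6), (10) and Lemmas B.1 and B.4,
$$\mathbb E\sum_t\Delta_t\le C\sqrt{T\Lambda}\,\big(\sqrt{\ell/\beta}+\sqrt{NK\beta}\big).$$
Take $\beta^2=\ell/(NK)$. □

*Proof of $U_2$ and $U_3$.* Let $\tau_t(y)=\operatorname{sd}(\psi_t(y)^\top W)$. By (11) and (12),
$$\kappa\,\tau_t(y)\le\operatorname{sd}f_y+\sqrt{\mathbb Ev_y^2}\le\sqrt{\iota_t(y)}+w_t(y)s_t(y)/\sqrt\beta .$$
When $w_t(y)\le\beta$, the last term is at most $\sqrt\beta s_t(y)$. Lemmas B.1 and B.4 therefore yield
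$$\mathbb E\sum_t\tau_t(y_t)^2\mathbf 1\{w_t\le\beta\}\le C\beta\Lambda .$$

Let $\Sigma$ be the covariance of $W$, and put $M_t=\max_i\|\Sigma^{\dagger/2}(W_i-\mu_t)\|$. Each $W_i-\mu_t$ lies in the range of $\Sigma$ almost surely. Hence $|\psi_t^\top(W_J-\mu_t)|\le\tau_t(y_t)M_t$, and $\mathbb EM_t^2\le Nd$.

On rounds with $w_t>\beta$, use $\Delta_t\le2$. There are at most $2\Lambda/\beta^2$ such rounds, and by (5) there are none if $\beta^2\ge\rho/d$. Combining these facts with (6) and (10),
$$\mathbb E\sum_t\Delta_t\le C\sqrt{T\Lambda}\,\big(\sqrt{\ell/\beta}+\sqrt{Nd\beta}\big)+\frac{4\Lambda}{\beta^2}\mathbf 1\{\beta^2<\rho/d\}.$$
The choice $\beta^2=\ell/(Nd)$ gives $U_2$. The choice $\beta^2=(\ell+N\rho)/(Nd)$ gives $U_3$. □

### B.4 Large ensembles and log-concave priors

Both remaining bounds use the identity $\mathbb E\Delta_t=\mathbb E\,\psi_t^\top(Y_J-Y_0)$, where $Y_0=\theta^\star$.

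*Proof of $U_4$.* We combine the method of mixtures (Abbasi-Yadkori et al., 2011) with monotonicity of the link (Filippi et al., 2010). Put $\Xi_t(\theta)=\sum_{s<t}(b_s-\sigma(\psi_s^\top\theta))\psi_s$. By Hoeffding's lemma,
$$\mathbb E\exp\big(z^\top\Xi_t(\theta^\star)-\tfrac12z^\top(V_t-I)z\big)\le1 .$$
Integrating over $z\sim\mathcal N(0,I)$ and using $\det V_t\le e^\Lambda$ gives $\mathbb E\exp(\frac12\|\Xi_t(\theta^\star)\|^2_{V_t^{-1}})\le e^{\Lambda/2}$. Each $Y_i$ has the same joint law with the history as $\theta^\star$. Hence
$$\mathbb E\max_{0\le i\le N}\|\Xi_t(Y_i)\|_{V_t^{-1}}^2\le\Lambda+2\log(N+1).$$

For $\theta,\theta'\in\Theta$ and $x=\theta-\theta'$, we have $x^\top(\Xi_t(\theta')-\Xi_t(\theta))\ge\kappa x^\top(V_t-I)x$ and $\|x\|^2\le2\sqrt d\|x\|_{V_t}$. Thus
$$\kappa\|x\|_{V_t}\le\|\Xi_t(\theta)\|_{V_t^{-1}}+\|\Xi_t(\theta')\|_{V_t^{-1}}+2\sqrt d .$$
It follows that $\mathbb E\|Y_J-Y_0\|_{V_t}^2\le C(\Lambda+\log N)$. Apply (6) with $x_t=w_t$. □

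*Proof of $U_5$.* Put $V_t'=I/d+\sum_{s<t}\psi_s\psi_s^\top$, and let $\widetilde\Pi\propto e^{-\kappa\|\theta\|^2/(2d)}\Pi_{t-1}$ have mean $\widetilde\mu$. By (5), $\Pi_{t-1}\le2\widetilde\Pi$. The density of $\widetilde\Pi$ is $e^{-\kappa\|\theta\|^2_{V_t'}/2}$ times a log-concave function. Every law of this form has covariance at most $(\kappa V_t')^{-1}$ (Brascamp & Lieb, 1976). Applying this to all exponential tilts bounds the Hessian of the log moment generating function. Consequently, the vectors $(\kappa V_t')^{1/2}(Y_i-\widetilde\mu)$ satisfy the hypothesis of Lemma B.2.

With $w_t'=\|\psi_t\|_{(V_t')^{-1}}$, we obtain
$$|\psi_t^\top(Y_J-Y_0)|\le\min\{2,w_t'M_t\}\le(2+M_t)\min\{1,w_t'\},\qquad\mathbb EM_t^2\le C\ell .$$
Finally, $\sum_t\min\{1,w_t'\}^2\le2\log\det(dV'_{T+1})\le2d\log(1+\rho T/d)$. Applying (6) proves $U_5$ and completes Theorem 3.1. □

## C PROOFS FOR THE LOWER BOUND

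Set $\alpha=2^{-10}$, $\eta=1/128$ and $\delta=\alpha^2/40$. Let $D\ge D_0$, where $D_0$ is a sufficiently large universal integer. Write $\omega$ for the uniform law on the unit sphere of $\mathbb R^D$. For unit $u$, the standard bound $\int e^{xu^\top\zeta}d\omega\le e^{x^2/(2D)}$ implies, for $x>0$,
$$\omega(u^\top\zeta>x)\le e^{-Dx^2/2},\qquad\int e^{D(u^\top\zeta)^2/4}\,d\omega\le\sqrt2. \tag{13}$$

### C.1 A prior with atoms at many scales

Put $L_h(\zeta)=e^{h^\top\zeta}/\int e^{h^\top\zeta'}\omega(d\zeta')$, so that $L_h\le e^{\|h\|}$ on the sphere. Fix a $1$-net $\mathcal H\subset B_2(\alpha D)$ of that ball, with $|\mathcal H|\le D^D$. Define
$$M=\lceil e^{2D}\rceil,\qquad r_0=4\lceil25D\log D\rceil,\qquad r_i=2^ir_0\quad(0\le i<D).$$
Let $P_F$ denote orthogonal projection onto a subspace $F$.

**Lemma C.1** (Codebook). *There are distinct unit vectors $z_1,\dots,z_M$ with the following property. For every $h\in\mathcal H$, every level $0\le i<D$ and every subspace $F$ with $\dim F\le\alpha D$, at least $r_i/4$ indices $k$ satisfy*
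$$r_iL_h(z_k)<k\le2r_iL_h(z_k),\qquad\|P_Fz_k\|\le1/2. \tag{14}$$

*Proof.* Draw the $z_k$ independently from $\omega$. Fix $h$, $r=r_i$ and a unit vector $\hat h$ parallel to $h$, chosen arbitrarily if $h=0$. Let $\mathcal L$ contain the indices satisfying the first condition of (14) and $|\hat h^\top z_k|\le1/4$.

We have $2re^{\alpha D}\le M$. Thus, for each $\zeta$, the number of indices in $(rL_h(\zeta),2rL_h(\zeta)]$ is within one of $rL_h(\zeta)$. By (13),
$$\mathbb E|\mathcal L|\ge r\big(1-2e^{\alpha D-D/32}\big)-1\ge2r/3 .$$
Membership is independent across indices, so Chernoff's bound gives $\Pr(|\mathcal L|<r/2)\le e^{-r/48}$.

For a unit vector $u\perp\hat h$, put $\varphi(\zeta)=e^{(D-1)(u^\top\zeta)^2/4}-1$. Given $\hat h^\top\zeta$, the orthogonal part of $\zeta$ is uniform on a sphere of radius at most one in dimension $D-1$. The conditional mean of $\varphi$ is therefore at most $\sqrt2-1$. Since $L_h$ depends only on $\hat h^\top\zeta$,
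$$\begin{aligned}
\mathbb E\exp\Big(\frac{D-1}4\sum_{k\in\mathcal L}(u^\top z_k)^2\Big)&=\prod_k\big(1+\mathbb E[\mathbf 1\{k\in\mathcal L\}\varphi(z_k)]\big)\\
&\le\exp\Big(\int(rL_h+1)\varphi\,d\omega\Big)\le e^{r/2}.
\end{aligned}$$
So $\sum_{k\in\mathcal L}(u^\top z_k)^2\le4r/(D-1)$, except with probability $e^{-r/2}$. Let $z_k^\perp$ be the part of $z_k$ orthogonal to $\hat h$. A $1/4$-net of the unit sphere of $\hat h^\perp$ then gives, except with probability $9^De^{-r/2}$,
$$\sum_{k\in\mathcal L}z_k^\perp(z_k^\perp)^\top\preceq\frac{8r}{D-1}I\preceq\frac{16r}DI. \tag{15}$$

The total failure probability over all $(h,i)$ is at most $D^{D+1}(e^{-r_0/48}+9^De^{-r_0/2})<1$. Fix a realization with distinct vectors and no failure. For any admissible $F$, (15) gives $\sum_{k\in\mathcal L}\|P_Fz_k^\perp\|^2\le r/64$. At most $r/4$ indices in $\mathcal L$ have $\|P_Fz_k^\perp\|>1/4$. At least $r/4$ remain, and each has $\|P_Fz_k\|\le1/2$. □

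For fixed $h$, the index sets in (14) are disjoint across levels. With $H=\sum_{k\le M}1/k\le3D$, define the block prior
$$\pi=(1-\eta)\,\omega+\frac\eta H\sum_{k=1}^M\frac1k\,\delta_{z_k}.$$

### C.2 The preference instance

Take $d_0=D_0^2$ and
$$D=\max\{D_0,\lfloor\sqrt{\mathcal C_N}/2\rfloor\},\qquad n=\lfloor(d-1)/D\rfloor,\qquad\epsilon^2=\delta nD^2/T .$$
Then $D\le d/2$ and $d/2\le nD\le d$. The condition on $T$ gives $T\ge d^2$ and $T\ge dD^2$. Hence $\epsilon^2(n+1)\le1/4$ and $\epsilon^2D\le1$.

Let $\theta^\star=\epsilon(\zeta_1,\dots,\zeta_n,1,0,\dots,0)$ with independent $\zeta_j\sim\pi$, and let $\Theta=B_2(1/2)$. A response is a vector $\psi$ in the unit ball, with reward $1/2+\psi^\top\theta$. The reference is $\psi=0$.

The *safe response* has entry $1/2$ in coordinate $nD+1$ and zeros elsewhere, so its gap is $\epsilon/2$. Every other offered response will be supported on one block. The posterior therefore remains a product over blocks.

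For block $j$, sum over its past queries $a_s\in\mathbb R^D$ to define
$$G_j=\epsilon^2\sum_sa_sa_s^\top,\qquad h_j=\epsilon\sum_s(b_s-\tfrac12)a_s .$$
Write $G_j=v_jI+E_j$, where the counter $v_j$ starts at zero. Let $F_j$ be the span of the eigenvectors of $E_j$ with eigenvalue greater than one. Call block $j$ *good* when
$$\|G_j\|_{\rm op}\le D,\qquad\|h_j\|\le\alpha D,\qquad\Pr(\zeta_j\in\{z_1,\dots,z_M\}\mid\text{history})\le1/16 .$$

**Decision rounds.** These occur when $\operatorname{tr}E_j\le\alpha D$ for all $j$, so that $\dim F_j\le\alpha D$. If fewer than $n'=\lceil n/2\rceil$ blocks are good, offer only the safe response. Otherwise call the round *active* and take the first $n'$ good blocks.

In each of these blocks, round $h_j$ to a point $h\in\mathcal H$ within distance one. At each level $i$, take the first $r_i/4$ indices $k$ satisfying (14) with $F=F_j$. Order all resulting pairs $(j,k)$ by increasing level. Keep the first $K-1$, or all of them if there are fewer. Offer the safe response together with the *challenger* $(I-P_{F_j})z_k$, placed in block $j$, for each kept pair.

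**Balancing rounds.** Suppose a decision round makes $\operatorname{tr}E_j>\alpha D$. Diagonalize $2I-E_j=\sum_l\gamma_lu_lu_l^\top$ and put $p=\lceil2/\epsilon^2\rceil$. For each $l$, offer the single response $\sqrt{\gamma_l/(p\epsilon^2)}\,u_l$ in block $j$ for $p$ rounds. This brings $E_j$ to $2I$. Then increase $v_j$ by two, which resets $E_j$ to zero.

The invariant $0\preceq E_j\preceq2I$ holds throughout. Indeed, a challenger $a$ is orthogonal to $F_j$, so
$$E_j+\epsilon^2aa^\top\preceq E_j+(I-P_{F_j})\preceq2I .$$
In particular $\gamma_l\in[0,2]$, and the balancing responses lie in the unit ball. All shortlists are functions of past queries and labels, so Assumption 2.1 holds.

A balancing phase lasts at most $3D/\epsilon^2$ rounds. It requires at least $\alpha D/\epsilon^2$ decision rounds querying that block since its previous reset. Thus, on every path, at least $\alpha T/4$ rounds are decision rounds.

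### C.3 Persistence of good blocks

**Lemma C.2.** *For every learner, with probability at least $1/2$, at least $n'$ blocks are good at all times.*

*Proof.* Let $G_j^{\rm end}$ be the final value of $G_j$. Since $\sum_j\operatorname{tr}G_j^{\rm end}\le\epsilon^2T=\delta nD^2$, at most $n/40$ blocks have $\operatorname{tr}G_j^{\rm end}>\alpha D^2$. Every other block satisfies, at all times,
$$\|G_j\|_{\rm op}\le v_j+2\le\alpha D+2\le2\alpha D .$$

Put $g_s=\epsilon a_s^\top\zeta_j$ and write $\sigma(g_s)-1/2=\lambda_sg_s$ with $\lambda_s\in[0,1/4]$. Then
$$h_j=\Big(\epsilon^2\sum_s\lambda_sa_sa_s^\top\Big)\zeta_j+\xi_j,\qquad\xi_j=\epsilon\sum_s(b_s-\sigma(g_s))a_s .$$
The first term has norm at most $\|G_j\|_{\rm op}/4$. Given $\theta^\star$, the process $\xi_j$ is a martingale, and Doob's inequality gives $\mathbb E\sup_t\|\xi_j\|^2\le\mathbb E\operatorname{tr}G_j^{\rm end}$. The expected number of blocks in which $\|\xi_j\|$ ever exceeds $\alpha D/2$ is therefore at most $4\delta n/\alpha^2=n/10$.

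The posterior probability that $\zeta_j$ is an atom is a nonnegative martingale starting at $\eta$. It ever exceeds $1/16$ with probability at most $16\eta=1/8$.

Altogether, the expected number of blocks that ever fail to be good is at most $n/40+n/10+n/8=n/4$. Markov's inequality finishes the proof. □

**Lemma C.3** (Posterior of a good block). *Let block $j$ be good, and let $h\in\mathcal H$ be within distance one of $h_j$. Every atom satisfying (14) at level $i$ has posterior mass at least $c/(Dr_i)$. Every response supported on the block has posterior mean gap at most $\epsilon/4$.*

*Proof.* A label $b$ with gap $g$ has log likelihood $(b-\frac12)g-\log(2\cosh(g/2))$. Also, $0\le g^2/8-\log\cosh(g/2)\le g^4/192$. On the unit sphere, the block log likelihood is therefore
$$\text{const}+h_j^\top\zeta-\tfrac18\zeta^\top E_j\zeta+\mathrm{rem}(\zeta),\qquad0\le\mathrm{rem}(\zeta)\le\frac{\epsilon^2\|G_j\|_{\rm op}}{192}\le\frac1{192}.$$
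Hence the posterior equals $\phi L_h\pi$ for a positive function $\phi$ with $\sup\phi/\inf\phi\le e^3$. Its nonatomic mass $(1-\eta)\int\phi L_h\,d\omega$ lies in $[15/16,1]$, while $\int L_h\,d\omega=1$. It follows that $e^{-4}\le\phi\le e^4$.

An atom satisfying (14) now has mass at least $e^{-4}\eta L_h(z_k)/(Hk)\ge e^{-4}\eta/(6Dr_i)$.

For $\|a\|\le1$, split the sphere into the atoms, the other points with $a^\top\zeta\le1/8$, and the rest. By (13), the posterior mean of $a^\top\zeta_j$ is at most
$$\tfrac1{16}+\tfrac18+e^{4+\alpha D-D/128}\le\tfrac14 .\qquad\square$$

### C.4 Regret in active rounds

*Proof of Theorem 3.2.* Fix an active round. Let $\bar q$ be the sum of the posterior probabilities of the events $\{\zeta_j=z_k\}$ over the kept pairs. Put $m=n'r_0/4$, so that $m\le Cd\log D$ and level $i$ contains $m2^i$ pairs.

If the $p$-th pair has level $i$, then $m2^i\le m+p-1$. By Lemma C.3, its probability is at least $cn'/[D(m+p-1)]$. We keep $\min\{K-1,m(2^D-1)\}$ pairs, and $n'\ge d/(4D)$. Summing gives
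$$\bar q\ge\frac{cn'}D\min\Big\{\log\Big(1+\frac{K-1}m\Big),D\log2\Big\}\ge c\min\Big\{\frac d{D^2}\log\Big(1+\frac K{d\log D}\Big),1\Big\}.$$
If $D=D_0$, the right side is bounded below by a universal constant. Otherwise $D^2\le\mathcal C_N$. In both cases $N\bar q\ge c$.

Let $\mathcal E$ be the set of parameters with $\zeta_j=z_k$ for some kept pair. These events are disjoint within a block and independent across blocks, so $\Pi_{t-1}(\mathcal E)\ge1-e^{-\bar q}$. On $\mathcal E$, some challenger has gap
$$\epsilon\big(1-\|P_{F_j}z_k\|^2\big)\ge3\epsilon/4 .$$

Consider rule (1) with $N$ independent exact draws. With probability at least $1-e^{-N\bar q}\ge c$, one draw lies in $\mathcal E$. The rule then selects a challenger, because every draw scores the safe response at $\epsilon/2$. A challenger has posterior mean gap at most $\epsilon/4$, and the draws are conditionally independent of $\theta^\star$. The conditional expected regret is thus at least $c\epsilon$.

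Now let $N=1$ and consider any learner. Every offered response has posterior mean gap at most $\epsilon/2$. The posterior expectation of the best gap is at least $\epsilon/2+\Pi_{t-1}(\mathcal E)\,\epsilon/4$. The conditional expected regret is again at least $c\epsilon$.

Whether a round is active is determined before its query, and regret is nonnegative in all rounds. By Lemma C.2 and the count of decision rounds, the expected number of active rounds is at least $\alpha T/8$. Since $D\ge\sqrt{\mathcal C_N}/4$,
$$\mathbb ER_T\ge c\,\epsilon T\ge c\sqrt{nD^2T}\ge c\sqrt{DdT}\ge c\,\mathcal C_N^{1/4}\sqrt{dT}.\qquad\square$$

*Proof of Corollary 3.3.* Theorem 3.2 gives the lower bound. For the upper bound, note that $\Lambda\le Cd\log T$. If $\mathcal C_N=d^2$, use $U_4$.

Otherwise, the definition of $\mathcal C_N$ gives $N\min\{K,d\}\le C\,\mathcal C_N\log d\le Cd^2\log d$, and so $\log N\le C\log d$. If $K\le d^3$, then $\ell\le C\log d$. If $K>d^3$, then $\ell\le C\log(1+K/(d\log d))$. In either case,
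$$N\min\{K,d\}\,\ell\le C\,\mathcal C_N\log^2d .$$
Use $U_1$ when $K\le d$ and $U_2$ when $K>d$. In the latter case, the ratio of $Nd\Lambda$ to the leading term is at most $(Nd)^{3/4}\sqrt{\Lambda/T}$, which is bounded because $T\ge d^5$.

The final assertion follows from $\mathcal C_2\le2\,\mathcal C_1$ and the last sentence of Theorem 3.2. □
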